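# Learning Mean-Field Controls along One Trajectory: Convergence and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Guo, Wei and Xu learn the Q function of a mean-field control (MFC) problem with $n$ states and $k$ actions from one trajectory, without resets. They assume a small discount factor, and that the population can be steered $\epsilon$-close to any distribution within $M$ steps. Their sample bound is at least of order $\epsilon^{-n(k-1)(M+1)}$. We give a deterministic algorithm that needs only
$$O\Big(\big((1+L_P)^M/\epsilon\big)^{n+k-2}\Big)$$
steps, where $L_P$ is the Lipschitz constant of the transition kernel. It works for every discount factor and under a weaker controllability assumption. For $L_P>2$ we prove a lower bound for all algorithms that matches it up to a constant factor, jointly in $M$ and $\epsilon$. The upper bound also holds when the data come from a sufficiently large finite team.

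## 1. Introduction

In cooperative multi-agent reinforcement learning (MARL) with many exchangeable agents, the joint state can be replaced by the distribution of the population. The resulting MFC problem does not depend on the number of agents, but its state space is a continuum. A population usually cannot be restarted from a chosen distribution. To collect data near a given distribution, the learner must steer the population there, using dynamics that it does not yet know.

Gu, Guo, Wei and Xu [8] bound the cost of this exploration under a controllability assumption with horizon $M$. Their main result [8, Theorems 5.5 and 5.6] waits for random actions to produce a suitable steering sequence, so $M$ enters the exponent of $1/\epsilon$. It also requires $\gamma(2L_P+1)<1$, where $\gamma$ is the discount factor.

Other analyses of tabular mean-field Q-learning allow common noise but take the coverage of the simplex as given. They assume a covering time [5, 6], or use a simulator or pre-sampled data [12]. The guarantees of [9] concern episodic learning within a given model class, and those of [2] concern linear function approximation. To our knowledge, the optimal cost of exploration along one trajectory has not been determined.

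**Our work.** Put $\Lambda=1+L_P$ and $d=n+k-2$. Theorem 5.1 shows that $O((\Lambda^M/\epsilon)^d)$ steps suffice for an error of order $\omega(\epsilon)$. Here $\omega$ is an explicit modulus, which is of order $\epsilon$ throughout the regime of [8]. For $M$ of order $\log(1/\epsilon)$, this turns a quasi-polynomial bound into a polynomial one.

Theorem 6.1 gives the converse for $L_P>2$. For small $\Delta$ and $M$ above a constant, the minimax number of steps for accuracy $\Delta$ is therefore of exact order
$$
\Lambda^{Md}\times\begin{cases}\Delta^{-d},&\gamma\Lambda<1,\\ \big(\Delta^{-1}\log(1/\Delta)\big)^{d},&\gamma\Lambda=1,\\ \Delta^{-d\log\Lambda/\log(1/\gamma)},&\gamma\Lambda>1.\end{cases}\tag{1.1}
$$

The upper bound rests on three observations.

- Once the state and action marginals are fixed, the dynamics are linear in the joint law. Only $d$ of the $nk-1$ dimensions need to be sampled on a grid.
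- An action can be transferred to a nearby state without changing its action marginal. Errors then grow at rate $\Lambda$ instead of $2L_P+1$.
- Steering needs a fine model only in its first steps, where abandoning an attempt is cheap. A mesh that depends on the step therefore avoids any additional factor in $M$.

| Work | Restriction | Number of steps at resolution $\epsilon$ |
|---|---|---|
| [8], confidence $1-\delta$ | $\gamma(2L_P+1)<1$ | $M(C/\epsilon)^{n(k-1)(M+1)}\log\frac1\epsilon\log\frac1\delta$ |
| [5, 6] | Lipschitz value function | depends on an assumed covering time |
| Theorem 5.1 | any $\gamma$, any $L_P$ | at most $C(\Lambda^M/\epsilon)^{n+k-2}$ |
| Theorem 6.1 | any $\gamma$, $L_P>2$ | at least $c(\Lambda^M/\epsilon)^{n+k-2}$ |

*Table 1. Guarantees for learning along one trajectory.*

**Organization.** Section 2 describes the problem, and Section 3 studies the regularity of its Q function. Section 4 presents the algorithm, which Section 5 analyzes. Section 6 proves the lower bounds, and Section 7 treats finite teams. Section 8 discusses related methods and open cases. Lemmas are proved in the Appendix.

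**Notation.** $\mathcal P(E)$ is the set of probability vectors on a finite set $E$, and $\|\cdot\|$ is the $l_1$ norm. $B(\mu,\eta)$ is a closed ball in the state simplex, and $\delta_x$ is a point mass. The positive constants $C,c$ may change from line to line. They depend only on $n,k,\gamma$ and the constants in Assumption 2.1, and never on $M$, $\epsilon$ or the number of agents. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2. MFC with Learning

### 2.1. Set-up and Assumptions

An agent has a state in $\mathcal X$ and an action in $\mathcal U$, where $|\mathcal X|=n\ge2$ and $|\mathcal U|=k\ge2$. Suppose the population has state distribution $\mu$ and action distribution $\nu$. An agent in state $x$ who plays $u$ then earns $\tilde r(x,\mu,u,\nu)$ and moves according to $P(x,\mu,u,\nu)\in\mathcal P(\mathcal X)$.

**Assumption 2.1** (Regularity, as in [8]). There are $R,L_{\tilde r},L_P>0$ such that $|\tilde r|\le R$ and, for all arguments,
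$$
\begin{aligned}
|\tilde r(x,\mu,u,\nu)-\tilde r(x,\mu',u,\nu')|&\le L_{\tilde r}(\|\mu-\mu'\|+\|\nu-\nu'\|),\\
\|P(x,\mu,u,\nu)-P(x,\mu',u,\nu')\|&\le L_P(\|\mu-\mu'\|+\|\nu-\nu'\|).
\end{aligned}
$$

This assumption is in force throughout. We write $\mathcal S=\mathcal P(\mathcal X)$, $\Lambda=1+L_P$, $\ell=R+L_{\tilde r}$ and $d=n+k-2$.

A central controller chooses a local policy $h:\mathcal X\to\mathcal P(\mathcal U)$. The pair $(\mu,h)$ matters only through the joint law $\lambda(x,u)=\mu(x)h(x)(u)$. We therefore call $\lambda$ the action and denote its marginals by $\mu_\lambda,\nu_\lambda$. The actions available at $\mu$ form the set $\mathcal A(\mu)=\{\lambda:\mu_\lambda=\mu\}$. The aggregated dynamics and reward are
$$
\Phi(\lambda)=\sum_{x,u}\lambda(x,u)P(x,\mu_\lambda,u,\nu_\lambda),\qquad r(\lambda)=\sum_{x,u}\lambda(x,u)\tilde r(x,\mu_\lambda,u,\nu_\lambda).\tag{2.1}
$$

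A *path* is a sequence with $\lambda_t\in\mathcal A(\mu_t)$ and $\mu_{t+1}=\Phi(\lambda_t)$. For $\gamma\in(0,1)$, the value $v(\mu)$ is the supremum of $\sum_t\gamma^tr(\lambda_t)$ over paths from $\mu$. A policy $\pi$ selects $\pi(\mu)\in\mathcal A(\mu)$ and has value $v^\pi$. The Q function and the dynamic programming principle [8, Section 3] read
$$
Q(\lambda)=r(\lambda)+\gamma v(\Phi(\lambda)),\qquad v(\mu)=\sup_{\lambda\in\mathcal A(\mu)}Q(\lambda).\tag{2.2}
$$

**Assumption 2.2** ($(M,\epsilon)$-controllability). For all $\mu,y\in\mathcal S$, some path from $\mu$ enters $B(y,\epsilon)$ within $M$ steps.

Assumption 5.1 of [8] requires this with actions restricted to an arbitrary $\epsilon$-net. It therefore implies Assumption 2.2 with the same horizon.

### 2.2. The Learning Problem

The learner knows $n,k,\gamma,R,L_{\tilde r},L_P$, but not $P$ or $\tilde r$. At time $t$ it sees $\mu_t$, plays $\lambda_t\in\mathcal A(\mu_t)$, and observes a reward $r_t$ and the next state $\mu_{t+1}\in\mathcal S$. There are no resets.

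We call the trajectory *$\xi$-accurate* if, at every step,
$$\|\mu_{t+1}-\Phi(\lambda_t)\|\le\xi,\qquad |r_t-r(\lambda_t)|\le\ell\xi .$$
The setting of [8], and of our lower bounds, is $\xi=0$. Positive $\xi$ is used for finite teams.

## 3. Regularity of the Q Function

The first lemma changes one marginal of an action while keeping the other.

**Lemma 3.1** (Transfer of actions). For every action $\lambda$ and every $\mu\in\mathcal S$, there is an action $\lambda^\mu$ with marginals $(\mu,\nu_\lambda)$ such that
$$\|\Phi(\lambda^\mu)-\Phi(\lambda)\|\le\Lambda\|\mu-\mu_\lambda\|,\qquad |r(\lambda^\mu)-r(\lambda)|\le\ell\|\mu-\mu_\lambda\|.$$
It can be computed without knowing $P$ or $\tilde r$. The same holds with the roles of the two marginals exchanged.

Define
$$\omega(\eta)=\sum_{t\ge0}\gamma^t\min\{2,\Lambda^t\eta\}.$$
This function is continuous, concave and nondecreasing. It satisfies $\omega(a\eta)\le a\,\omega(\eta)$ for $a\ge1$. On $[0,2]$ it is strictly increasing and $\omega(\eta)\ge\eta$.

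**Lemma 3.2** (Continuity of $v$). We have $|v(\mu)-v(\mu')|\le\ell\,\omega(\|\mu-\mu'\|)$. For $0<\eta\le1/2$,
$$
\omega(\eta)\asymp\begin{cases}\eta,&\gamma\Lambda<1,\\ \eta\log(1/\eta),&\gamma\Lambda=1,\\ \eta^{\log(1/\gamma)/\log\Lambda},&\gamma\Lambda>1.\end{cases}\tag{3.1}
$$

Hölder continuity of $v$ for every discount factor is due to Motte and Pham [14, 15]. Lemma 3.2 is a version of their estimate with the rate $\Lambda$ needed here. Together with (2.2), it shows that for $\eta\le1$,
$$
|r(\lambda)-r(\lambda')|+\|\Phi(\lambda)-\Phi(\lambda')\|\le C\eta\quad\Longrightarrow\quad|Q(\lambda)-Q(\lambda')|\le C'\omega(\eta).\tag{3.2}
$$

## 4. An Algorithm via Local Linear Models and Multiscale Exploration

### 4.1. Local Linear Models

For $0<\eta\le1$, fix $\eta$-nets $\mathcal S_\eta\subset\mathcal S$ and $\mathcal V_\eta\subset\mathcal P(\mathcal U)$ with
$$|\mathcal S_\eta|\le C\eta^{-(n-1)},\qquad|\mathcal V_\eta|\le C\eta^{-(k-1)}.$$
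Let $\mathrm{pr}_\eta:\mathbb R^n\to\mathcal S_\eta$ be a nearest-point map.

A *site* is a pair $(z,\eta)$ with $z\in\mathcal S$. For $\nu\in\mathcal V_\eta$, let $\Pi(z,\nu)$ be the polytope of joint laws with marginals $(z,\nu)$. By (2.1), $\Phi$ and $r$ coincide on this polytope with linear maps.

Choose $b_1,\dots,b_p\in\Pi(z,\nu)$ forming a basis of its linear span, with the largest possible absolute determinant. Then $p\le nk$. By Cramer's rule, each $a\in\Pi(z,\nu)$ can be written as
$$a=\sum_i\alpha_i(a)b_i,\qquad|\alpha_i(a)|\le1.\tag{4.1}$$
Such a basis is a barycentric spanner in the sense of Awerbuch and Kleinberg [1].

The *probes* of the site are these basis elements, for all $\nu\in\mathcal V_\eta$. There are at most $C\eta^{-(k-1)}$ of them. To *run* a probe $b$ at a state $\mu\in B(z,\eta)$, the learner plays $b^\mu$ and records the reward $\widehat r_b$ and the next state $\widehat\Phi_b$. The site is *complete* when all its probes have been run. For $a\in\Pi(z,\nu)$ we then set
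$$\widehat\Phi(a)=\sum_i\alpha_i(a)\widehat\Phi_{b_i},\qquad\widehat r(a)=\sum_i\alpha_i(a)\widehat r_{b_i}.$$

The *menu* $\mathcal A_\eta(z)$ is the union, over $\nu\in\mathcal V_\eta$, of finite $\eta$-nets of $\Pi(z,\nu)$. An action $\lambda\in\mathcal A(z)$ is rounded to a menu item $[\lambda]$ in two stages. First move its action marginal to a nearest $\nu\in\mathcal V_\eta$ by Lemma 3.1. Then take a nearest point of the net of $\Pi(z,\nu)$.

Put $\kappa=(2nk+2)\Lambda$.

**Lemma 4.1** (Accuracy of a site). Let $(z,\eta)$ be complete on a $\xi$-accurate trajectory with $\xi\le\eta$. Let $a\in\mathcal A_\eta(z)$ and $\lambda\in\mathcal A(z)$. Then:

(a) $\|\widehat\Phi(a)-\Phi(a)\|\le2nk\Lambda\eta$ and $|\widehat r(a)-r(a)|\le2nk\ell\eta$.

(b) $\|\Phi([\lambda])-\Phi(\lambda)\|\le2\Lambda\eta$ and $|r([\lambda])-r(\lambda)|\le2\ell\eta$. Consequently $\|\widehat\Phi([\lambda])-\Phi(\lambda)\|\le\kappa\eta$.

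(c) If $a^\mu$ is played at $\mu\in B(z,\eta)$, the next state is within $\kappa\eta$ of $\widehat\Phi(a)$.

### 4.2. Exploration and Q Iteration

Fix $0<\epsilon\le1/3$. The *main sites* are $(y,3\epsilon)$ for $y\in\mathcal S_\epsilon$. The purpose of exploration is to complete them. To steer, the learner uses meshes $\eta_0,\dots,\eta_m\in(0,\epsilon]$ and the *auxiliary sites* $(z,\eta_t)$, for $z\in\mathcal S_{\eta_t}$ and $t<m$.

Given a target $y$ and the current data, define sets $G_t\subset\mathcal S_{\eta_t}$ backward from $t=m$. A point $z\in\mathcal S_{\eta_t}$ belongs to $G_t$ if one of the following holds.

- **(G1)** $\|z-y\|\le2\epsilon$.
- **(G2)** $t<m$ and $(z,\eta_t)$ is incomplete.
- **(G3)** $t<m$, the site $(z,\eta_t)$ is complete, and some $a\in\mathcal A_{\eta_t}(z)$ satisfies
$$\big\{z'\in\mathcal S_{\eta_{t+1}}:\|z'-\widehat\Phi(a)\|\le\kappa\eta_t+\eta_{t+1}\big\}\subset G_{t+1}.$$

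From these points the learner can force a visit either to the target or to an incomplete site.

> **Procedure Explore$(\eta_0,\dots,\eta_m)$.** While some main site $(y,3\epsilon)$ is incomplete, carry out the following *attempt*. Throughout, $\mu$ denotes the current state.
>
> 1. Compute $G_m,\dots,G_0$ for $y$. If $\mathrm{pr}_{\eta_0}(\mu)\notin G_0$, stop and report failure.
> 2. For $t=0,1,\dots$, put $z=\mathrm{pr}_{\eta_t}(\mu)$ and use the first case that applies.
>    - Under (G1), run a new probe of $(y,3\epsilon)$ and end the attempt.
>    - Under (G2), run a new probe of $(z,\eta_t)$ and end the attempt.
>    - Under (G3), play $a^\mu$, where $a$ is the action in (G3).

Each attempt starts at the state where the previous one ended.

> **Algorithm 1.**
>
> 1. For $m=1,2,\dots$, call Explore with
> $$\eta_t=\frac{\epsilon\,\Lambda^{t-m}}{6\kappa(t+1)^2},\qquad0\le t\le m,\tag{4.2}$$
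> until all main sites are complete.
> 2. Let $\mathcal C=\bigcup_{y\in\mathcal S_\epsilon}\mathcal A_{3\epsilon}(y)$. Using the estimates of the main sites, iterate $q_{j+1}=\widehat Bq_j$ on $\mathcal C$ from $q_0=0$, where
> $$(\widehat Bq)(a)=\widehat r(a)+\gamma\max\big\{q(a'):a'\in\mathcal A_{3\epsilon}\big(\mathrm{pr}_\epsilon(\widehat\Phi(a))\big)\big\}.$$
> 3. Output $\widehat Q_j(\lambda)=q_j([\lambda^y])$, where $y=\mathrm{pr}_\epsilon(\mu_\lambda)$. Also output $\widehat\pi_j(\mu)=a^\mu$, where $a$ maximizes $q_j$ on $\mathcal A_{3\epsilon}(\mathrm{pr}_\epsilon(\mu))$.

The algorithm is deterministic and does not need to know $M$.

## 5. Convergence and Sample Complexity Analysis

**Theorem 5.1** (Convergence and sample complexity). Let $\gamma\in(0,1)$, $M\ge1$ and $0<\epsilon\le1/3$, and let Assumptions 2.1 and 2.2 hold. There are $C,c>0$ such that the following holds from every initial state, on every $\xi$-accurate trajectory with $\xi\le c\,\epsilon\Lambda^{-M}$.

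(i) Algorithm 1 uses at most $C(\Lambda^M/\epsilon)^d$ steps of the trajectory.

(ii) For every $j\ge0$,
$$\|\widehat Q_j-Q\|_\infty+\|v-v^{\widehat\pi_j}\|_\infty\le C\big(\omega(\epsilon)+\gamma^j\big).$$

**Remark 5.2.** The error bound in [8, Theorem 5.5] contains a multiple of $N_KL_K\epsilon$. There $L_K$ is the Lipschitz constant of the regression kernel and $N_K$ bounds the number of nonzero weights. Some weight falls from at least $1/N_K$ to zero over a distance $3\epsilon$, so $N_KL_K\epsilon\ge1/3$. That bound, as stated, does not vanish with $\epsilon$. Part (ii) has no such term.

### 5.1. Convergence Analysis

*Proof of Theorem 5.1(ii).* Section 5.2 shows that the main sites are completed, so Lemma 4.1 applies to them with $\eta=3\epsilon$.

*Step 1: $Q$ is nearly a fixed point of $\widehat B$.* By Lemma 4.1(b) and (3.2), every $y\in\mathcal S_\epsilon$ satisfies
$$0\le v(y)-\max_{\mathcal A_{3\epsilon}(y)}Q\le C\omega(\epsilon).\tag{5.1}$$
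Let $a\in\mathcal C$. Since $\Phi(a)$ is within $\epsilon$ of $\mathcal S_\epsilon$,
$$\|\mathrm{pr}_\epsilon(\widehat\Phi(a))-\Phi(a)\|\le\epsilon+2\|\widehat\Phi(a)-\Phi(a)\|\le C\epsilon.$$
Combining this with (2.2), (5.1) and Lemmas 3.2 and 4.1(a) gives $|(\widehat BQ)(a)-Q(a)|\le C\omega(\epsilon)$.

*Step 2: the Q function.* The operator $\widehat B$ is a $\gamma$-contraction in the maximum norm. Hence $e_j=\max_{\mathcal C}|q_j-Q|$ satisfies
$$e_{j+1}\le\gamma e_j+C\omega(\epsilon),\qquad e_0\le R/(1-\gamma).$$
Thus $e_j\le C(\omega(\epsilon)+\gamma^j)$. For any $\lambda$ and $y=\mathrm{pr}_\epsilon(\mu_\lambda)$, Lemmas 3.1 and 4.1(b) with (3.2) give $|Q([\lambda^y])-Q(\lambda)|\le C\omega(\epsilon)$. This proves the bound for $\widehat Q_j$.

*Final step: the policy.* Let $a$ be the maximizer that defines $\widehat\pi_j(\mu)$. By (5.1),
$$Q(a)\ge v(\mathrm{pr}_\epsilon(\mu))-2e_j-C\omega(\epsilon).$$
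Lemmas 3.1 and 3.2 then yield
$$Q(\widehat\pi_j(\mu))\ge v(\mu)-C(\omega(\epsilon)+\gamma^j).\tag{5.2}$$
Summing (5.2) with weights $\gamma^t$ along the path of $\widehat\pi_j$ finishes the proof. ∎

### 5.2. Sample Complexity Analysis

We first describe steering in the presence of disturbances. For $\sigma_0,\dots,\sigma_{m-1}>0$ and $y\in\mathcal S$, put $W_m=B(y,2\epsilon)$ and
$$W_t=B(y,2\epsilon)\cup\big\{\mu:\ B(\Phi(\lambda),\sigma_t)\subset W_{t+1}\text{ for some }\lambda\in\mathcal A(\mu)\big\}.$$
The model *has margins* $(\sigma_t)_{t<m}$ if $W_0=\mathcal S$ for every $y$.

**Lemma 5.3** (Margins). An $(M,\epsilon)$-controllable model has margins $(\sigma_t)_{t<M}$ whenever $\sum_{t<M}\Lambda^{M-1-t}\sigma_t\le\epsilon$.

**Proposition 5.4** (Exploration). Suppose $\xi\le\eta_t\le\epsilon$ for all $t\le m$.

(i) Every attempt that does not report failure ends with a new probe. Explore stops within
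$$C\Big((m+1)\epsilon^{-d}+\sum_{t<m}(t+1)\eta_t^{-d}\Big)$$
steps, whether or not the model is controllable.

(ii) If the model has margins $\sigma_t\ge2\kappa\eta_t+\eta_{t+1}$, then Explore does not report failure.

*Proof.* (i) The recorded data, and hence the sets $G_t$, do not change before the last step of an attempt. We claim that $z\in G_t$ at each level $t$ that is reached. At $t=0$ this is checked by the procedure. Suppose the action from (G3) is played at level $t$. By Lemma 4.1(c), the projection of the next state is within $\kappa\eta_t+\eta_{t+1}$ of $\widehat\Phi(a)$, so it lies in $G_{t+1}$. This proves the claim.

Only (G1) can hold at level $m$, so the attempt ends by that level. Its final probe is run at an allowed state. Indeed, $\|\mu-y\|\le\eta_t+2\epsilon\le3\epsilon$ under (G1), and $\|\mu-z\|\le\eta_t$ under (G2).

The main sites have at most $C\epsilon^{-d}$ probes in total. An attempt ending with one of them takes at most $m+1$ steps. The auxiliary sites of level $t$ have at most $C\eta_t^{-d}$ probes in total. An attempt ending under (G2) at level $t$ takes $t+1$ steps. No probe is repeated, which gives the bound.

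(ii) We show by backward induction that $W_t\cap\mathcal S_{\eta_t}\subset G_t$. For $t=m$ this is (G1).

Let $t<m$, and let $z\in W_t\cap\mathcal S_{\eta_t}$ satisfy neither (G1) nor (G2). Its site is complete, and some $\lambda\in\mathcal A(z)$ has $B(\Phi(\lambda),\sigma_t)\subset W_{t+1}$. Take $a=[\lambda]$. By Lemma 4.1(b), any $z'\in\mathcal S_{\eta_{t+1}}$ within $\kappa\eta_t+\eta_{t+1}$ of $\widehat\Phi(a)$ satisfies
$$\|z'-\Phi(\lambda)\|\le2\kappa\eta_t+\eta_{t+1}\le\sigma_t.$$
Thus $z'\in W_{t+1}$, and so $z'\in G_{t+1}$. This is (G3).

Since $W_0=\mathcal S$, we conclude that $G_0=\mathcal S_{\eta_0}$. ∎

*Proof of Theorem 5.1(i).* Take $c=\inf_{t\ge0}\Lambda^t/(6\kappa(t+1)^2)$, which is positive because $\Lambda>1$. For all $m\le M$, the meshes (4.2) then satisfy $\xi\le\eta_t\le\epsilon$. By Proposition 5.4(i), the $m$-th call takes at most
$$C(m+1)\epsilon^{-d}+C\Big(\frac{\Lambda^m}{\epsilon}\Big)^d\sum_{t\ge0}(t+1)^{2d+1}\Lambda^{-td}\le C\Big(\frac{\Lambda^m}{\epsilon}\Big)^d$$
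steps.

For $m=M$, put $\sigma_t=2\kappa\eta_t+\eta_{t+1}$. Then
$$\sum_{t<M}\Lambda^{M-1-t}\sigma_t\le\sum_{t\ge0}\frac{(2\kappa+1)\epsilon}{6\kappa(t+1)^2}\le\frac{\pi^2}{12}\,\epsilon<\epsilon.$$
By Lemma 5.3 and Proposition 5.4(ii), the main sites are complete after at most $M$ calls. Summing the geometric series over $m\le M$ proves the claim. ∎

The exponential dependence on $M$ disappears if steering tolerates a fixed disturbance at every step.

**Corollary 5.5** (Uniform margins). Suppose the model has margins $\sigma_0=\dots=\sigma_{M-1}=\sigma\le\epsilon$, and $\xi\le\sigma/(3\kappa)$. Then Explore with $m=M$ and $\eta_t\equiv\sigma/(3\kappa)$ completes the main sites in at most $CM\sigma^{-d}$ steps, and the conclusion of Theorem 5.1(ii) holds.

*Proof.* Proposition 5.4(ii) applies. All levels share the same sites, so there are at most $C\sigma^{-d}$ attempts. Each has at most $M+1$ steps. ∎

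## 6. Matching Lower Bounds

In this section $\xi=0$. The learner may be randomized and may know $M$ and $\epsilon$.

**Theorem 6.1** (Lower bound). Let $n,k\ge2$, $\gamma\in(0,1)$ and $L_P>2$. There are constants $c>0$ and $M_0$ with the following property. Let $M\ge M_0$ and $0<\epsilon\le c$, and consider a learner that uses at most $c(\Lambda^M/\epsilon)^d$ steps. Then there are an initial state and an $(M,0)$-controllable model satisfying Assumption 2.1 for which
$$\mathbb P\big(\|\widehat Q-Q\|_\infty\le c\,\omega(\epsilon)\big)<2/3.$$
The same holds for a learner that outputs a policy $\widehat\pi$, with error $\|v-v^{\widehat\pi}\|_\infty$.

In the hard models, the best action at one vertex of the simplex can be identified only from within a distance of order $\epsilon$ of that vertex. This region has a single entrance, of radius about $\epsilon\Lambda^{-M}$, hidden in the $d$-dimensional space of marginals. Passing through it puts the population barely inside the region. The depth can then be multiplied by almost $\Lambda$ at each step, which makes the model exactly controllable.

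### 6.1. The Hard Models

Let $\mathcal X=\{0,\dots,n-1\}$ and $\mathcal U=\{0,\dots,k-1\}$, and write $L=L_P$. Set
$$\tau=\frac{1-2/L}{6},\qquad H=n\lceil1/\tau\rceil,\qquad M_0=2H+5,\qquad J=M-2H-4,\qquad\eta=\epsilon\Lambda^{-J}.$$
Assume $\epsilon\le\tau/L$. We use the coordinates
$$s=1-\mu(0),\qquad w=1-\nu(0),\qquad D=(\epsilon-s)_+,$$
and the metric $\varrho=\frac12(\|\mu-\mu'\|+\|\nu-\nu'\|)$ on pairs of marginals. Note that $|s-s'|+|w-w'|\le\varrho$. For $\beta\in\{0,1\}$, define
$$\theta=\min\{1,L(w-5\tau)_+\},\qquad\chi=(1-L(1-w))_+,\qquad\zeta_\beta=\big(\tau-|w-(2+2\beta)\tau|\big)_+ .$$
The functions $\zeta_0$ and $\zeta_1$ are positive exactly on the disjoint intervals $(\tau,3\tau)$ and $(3\tau,5\tau)$.

Since $1-1/L=6\tau+1/L$, the set
$$\Omega=\{(\mu,\nu):\ s>1/2,\ \ 5\tau+1/L<w<1-1/L\}$$
is nonempty and relatively open in the $d$-dimensional set $\mathcal S\times\mathcal P(\mathcal U)$. For $\epsilon\le c$, it contains disjoint closed $\varrho$-balls $O_1,\dots,O_I$ of radius $\eta$, where
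$$I\ge c\,\eta^{-d}\ge c'(\Lambda^M/\epsilon)^d.\tag{6.1}$$
Let $(\mu^i,\nu^i)$ be the center of $O_i$, and put $\psi_i=\big(\eta-\varrho(\cdot,(\mu^i,\nu^i))\big)_+$.

Define a map $\mathrm{nx}(x,u)$ into $\{1,\dots,n-1\}$ as follows. Put $\mathrm{nx}(0,u)=1$. For $x\ne0$, put $\mathrm{nx}(x,0)=x$, and for $u\ne0$ let $\mathrm{nx}(x,u)$ be the cyclic successor of $x$ in $\{1,\dots,n-1\}$.

Model $(i,\beta)$ has the kernel $P(x,\mu,u,\nu)=(1-p_x)\delta_0+p_x\delta_{\mathrm{nx}(x,u)}$, where
$$p_x=\max\Big\{(1-\theta)\mathbf 1_{x\ne0}+(\epsilon\theta-LD-\psi_i)_+,\ \ \chi,\ \ \min(\zeta_0,Ls),\ \ \min(\zeta_\beta,D)\Big\}.\tag{6.2}$$
The next value of $s$ is therefore $s^+=(1-s)p_0+sp_1$. The *reference model* has $\beta=0$ and $\psi_i$ replaced by zero. All models share the reward
$$\tilde r=c_r\Big(\frac{1-\gamma}{L}\,s-(w-5\tau)_+\Big),\qquad c_r=\min\{R,L_{\tilde r}\}.$$

**Lemma 6.2** (Admissibility). These models satisfy Assumption 2.1. In each of them, any $\mu$ can be driven exactly to any $\mu'$ with $\mu'(0)=\mu(0)$ in at most $H$ steps.

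**Lemma 6.3** (Logistic growth). Let $f(y)=y+Ly(1-y)$ and $y_{t+1}=f(y_t)$, with $y_0>0$. If $y_0,\dots,y_{t-1}\le1/L$, then $y_t\ge\frac12\min\{1,\Lambda^ty_0\}$.

### 6.2. Proof of Theorem 6.1

*Step 1: model $(i,\beta)$ is $(M,0)$-controllable.* The controller can choose any action marginal at any state. Formula (6.2) provides three moves.

- *Setting $s$.* For $w\ge1-1/L$, we have $s^+=\max\{(\epsilon-LD)_+,\chi\}$. Every $s^+\in[\epsilon,1]$ can thus be reached from any state. Every $s^+\in[0,1]$ can be reached from $s=0$.
- *Entering.* At the marginals $(\mu^i,\nu^i)$, we have $s^+=\epsilon-\eta$.
- *Descending.* Let $s=\epsilon(1-y)$ with $0<y\le1$. Choose $w\in[5\tau,5\tau+1/L]$ with $\theta=\min\{1,Ly\}$. Then $s^+=(1-\theta)s$. This equals $\epsilon(1-f(y))$ if $y\le1/L$, and equals $0$ otherwise.

From any $\mu$, reach $\mu^i$ in at most $1+H$ steps by setting $s$ and applying Lemma 6.2. One entering step gives $y_0=\Lambda^{-J}$. Since $1/2>1/L$, Lemma 6.3 shows that $y>1/L$ after at most $J$ descending steps. One more step gives $s=0$. From there any $\mu'$ is reached in at most $1+H$ steps. The total is at most $J+2H+4=M$.

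*Step 2: a good action at $\delta_0$ identifies $\beta$.* At $s=0$ and $w<1-1/L$, formula (6.2) gives
$$s^+=\min\{\zeta_\beta(w),\epsilon\}.\tag{6.3}$$
Starting from $\delta_0$, play $w=(2+2\beta)\tau$ once and $w=2\tau$ afterward. The penalty $(w-5\tau)_+$ is never paid. We get $s_1=\epsilon$ and
$$s_{t+1}=s_t+(1-s_t)\min\{\tau,Ls_t\},\qquad t\ge1.$$
This sequence is nondecreasing and follows $f$ as long as $s_t\le\tau/L$. By Lemma 6.3, $s_{t+1}\ge\min\{\tau/L,\Lambda^t\epsilon/2\}$ for all $t\ge0$. Summing the rewards gives $v(\delta_0)\ge c_1\omega(\epsilon)$ for a constant $c_1>0$.

Now let $\lambda\in\mathcal A(\delta_0)$ have $\zeta_\beta(w)=0$. If $w<1-1/L$, the reward is nonpositive and the state stays at $\delta_0$ by (6.3). Then $Q(\lambda)\le\gamma v(\delta_0)$. If $w\ge1-1/L$, the reward is at most $-c_r/L$, while $v\le c_r/L$ everywhere. Then $Q(\lambda)\le0$. In both cases,
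$$v(\delta_0)-Q(\lambda)\ge g:=(1-\gamma)c_1\omega(\epsilon).$$

Call an output *successful* if its error is at most $g/4$. A successful policy must choose an action with $\zeta_\beta(w)>0$ at $\delta_0$. If $\widehat Q$ is successful, every $g/4$-maximizer of $\widehat Q$ on $\mathcal A(\delta_0)$ loses at most $3g/4$, so it too has $\zeta_\beta(w)>0$. Since $\zeta_0\zeta_1=0$, no output is successful in both $(i,0)$ and $(i,1)$.

*Final step: the entrance is hard to find.* Start at $\delta_1$. In the reference model, $s\ge\epsilon$ implies $D=0$ and
$$s^+\ge(1-\theta)s+\theta\epsilon\ge\epsilon.$$
The trajectory therefore stays in $\{s\ge\epsilon\}$. On that set, models $(i,0)$ and $(i,1)$ agree with the reference model outside $O_i$.

Suppose the learner takes at most $T<I/3$ steps. Run it in all models with the same random seed. Let $E_i$ be the event that, in the reference model, it plays an action whose marginals lie in $O_i$. The balls are disjoint, so $\sum_i\mathbb P(E_i)\le T$. Choose $i$ with $\mathbb P(E_i)<1/3$.

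Outside $E_i$, induction on time shows that the runs in $(i,0)$ and $(i,1)$ coincide with the reference run. They then give the same output. By Step 2, the two success probabilities sum to at most $1+\mathbb P(E_i)<4/3$. One of them is below $2/3$, and (6.1) completes the proof. ∎

### 6.3. The Minimax Sample Complexity

Let $T^*(M,\Delta)$ be the smallest number of steps with which some learner achieves $\|\widehat Q-Q\|_\infty\le\Delta$ with probability at least $2/3$. This is required from every initial state, in every $(M,0)$-controllable model satisfying Assumption 2.1.

**Corollary 6.4** (Optimal order). For $L_P>2$, $M\ge M_0$ and $0<\Delta\le c$,
$$T^*(M,\Delta)\asymp\big(\Lambda^M/\omega^{-1}(\Delta)\big)^d,$$
which is the order (1.1). The order is the same for learning a uniformly $\Delta$-optimal policy. It is also the same for the class of $(M,\epsilon)$-controllable models, for any $\epsilon\le c\,\omega^{-1}(\Delta)$.

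*Proof.* By (3.1), $\omega^{-1}(\Delta)$ is of order $\Delta$, $\Delta/\log(1/\Delta)$ or $\Delta^{\log\Lambda/\log(1/\gamma)}$ in the three regimes. Multiplying $\Delta$ by a constant thus changes $\omega^{-1}(\Delta)$ by at most a constant factor. Apply Theorem 5.1 at resolution $\omega^{-1}(\Delta/2C)$ with $j$ large, and Theorem 6.1 at resolution $\omega^{-1}(\Delta/c)$, where $C$ and $c$ are the constants of those theorems. ∎

The exponent $d$ cannot be lowered for any transition kernel.

**Proposition 6.5** (Known dynamics). Fix any $L_P>0$ and any admissible kernel $P$, known to the learner. For $\Delta\le c$, estimating $Q$ within $\Delta$ with probability $2/3$ for all admissible rewards requires at least $c\Delta^{-d}$ steps.

*Proof.* Put $\eta=2\Delta/c_r$. Choose $I\ge c\eta^{-d}$ disjoint closed $\varrho$-balls of radius $\eta$ in $\mathcal S\times\mathcal P(\mathcal U)$, and define $\psi_i$ as before. Compare the rewards $\pm c_r\psi_i$ with the reference reward $0$. At an action whose marginals are the $i$-th center, $Q\ge2\Delta$ for the positive sign and $Q\le-2\Delta$ for the negative sign. No output is accurate for both signs. Both rewards vanish outside the $i$-th ball, so the counting argument in the final step of Section 6.2 shows that $I/3$ steps are needed. ∎

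In particular, for bounded $M$ and $\gamma\Lambda<1$, Theorem 5.1 is optimal for every $L_P$, also under the stronger controllability assumption of [8].

## 7. Learning in Cooperative MARL

Consider $N$ agents with empirical state distribution $\mu$. The controller assigns an action to each agent. The empirical joint law $\lambda$ belongs to $\mathcal A_N(\mu)$, the set of elements of $\mathcal A(\mu)$ whose entries are multiples of $1/N$. The average reward is $r(\lambda)$, and the agents move independently according to $P(x,\mu_\lambda,u,\nu_\lambda)$.

The law of the next empirical distribution $\mu^+$ depends only on $\lambda$. The team problem is therefore a finite Markov decision problem, with
$$Q_N(\lambda)=r(\lambda)+\gamma\,\mathbb E\,v_N(\mu^+),\qquad v_N(\mu)=\max_{\mathcal A_N(\mu)}Q_N.\tag{7.1}$$

To play $\lambda\in\mathcal A(\mu)$ in the team, round each $N\lambda(x,u)$ up or down while preserving the row sums. This gives $\lambda_N\in\mathcal A_N(\mu)$ with $\|\lambda_N-\lambda\|\le nk/N$.

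**Theorem 7.1** (Finite teams). Let Assumptions 2.1 and 2.2 hold with $M\ge1$ and $0<\epsilon\le1/3$. Let $\delta\in(0,1)$ and
$$N\ge C(\Lambda^M/\epsilon)^2\log\big(\Lambda^M/(\epsilon\delta)\big).$$
Run Algorithm 1 on one trajectory of the team, with rounded actions. With probability at least $1-\delta$, it stops within $C(\Lambda^M/\epsilon)^d$ steps, and for all $j$,
$$\max|\widehat Q_j-Q_N|\le C(\omega(\epsilon)+\gamma^j),$$
where the maximum is over empirical joint laws. On the same event, the rounded policy $\widehat\pi_j$ is $C(\omega(\epsilon)+\gamma^j)$-optimal for the team.

In contrast with [8, Theorem 6.5], the data come from the finite system itself. No condition is imposed on $\gamma$ or on the continuity of policies.

*Proof.* *Step 1: the trajectory is accurate.* Given the past, $\mu^+$ is an average of $N$ independent point masses and has mean $\Phi(\lambda_N)$. The variances of its coordinates sum to at most $1/N$, so
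$$\mathbb E\|\mu^+-\Phi(\lambda_N)\|\le\sqrt{n/N}.$$
One agent changes this norm by at most $2/N$. By McDiarmid's inequality, the norm exceeds its mean by more than $b$ with probability at most $e^{-Nb^2/2}$. By (A.1) in the Appendix, rounding changes $\Phi$ by at most $\Lambda nk/N$ and $r$ by at most $\ell nk/N$.

Let $T$ be the bound in Theorem 5.1(i), rounded up. With probability at least $1-\delta$, the first $T$ steps are $\xi$-accurate for
$$\xi=\Lambda nk/N+\sqrt{n/N}+\sqrt{2\log(T/\delta)/N}\le c\,\epsilon\Lambda^{-M}.$$
On this event, continue the trajectory by the exact dynamics after time $T$. Theorem 5.1 applies to the continued trajectory. It shows that the algorithm stops by time $T$, so its conclusions hold for the actual run.

*Step 2: comparison of $Q$ and $Q_N$.* We compare Bellman operators, as in [15]. By Lemma 3.2 and the concavity of $\omega$, every $\lambda\in\mathcal A_N(\mu)$ satisfies
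$$\mathbb E|v(\mu^+)-v(\Phi(\lambda))|\le\ell\,\omega\big(\sqrt{n/N}\big).$$
By rounding and (3.2), $0\le v(\mu)-\max_{\mathcal A_N(\mu)}Q\le C\omega(1/N)$. Hence $Q$ solves (7.1) up to $C\omega(N^{-1/2})\le C\omega(\epsilon)$. By contraction, $\max|Q-Q_N|\le C\omega(\epsilon)$, which proves the bound for $\widehat Q_j$.

These estimates also carry (5.2) over to $Q_N$, $v_N$ and the rounded policy. Summing that inequality in expectation with weights $\gamma^t$ proves the last claim. ∎

## 8. Discussions and Future Works

**Related works on exploration.** The principle of either achieving a goal or reaching an unknown state comes from Kearns and Singh [11]. It was extended to metric spaces in [10]. Optimistic methods for deterministic Lipschitz systems appear in [3, 17], where the criterion is the number of mistakes or the episodic regret. The sets $W_t$ follow the minimax reachability construction of Bertsekas and Rhodes [4].

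Our procedure is closest in spirit to that of Mania, Jordan and Recht [13]. For systems that are linear in known features, they show that a failed tracking attempt still yields an informative sample. The new ingredients in our upper bound are the reduction to the marginals and the meshes (4.2), which together give the exact order.

**Related lower bounds.** Tsiamis and Pappas [16] show that identifying linear systems can be exponentially hard, and relate the difficulty to the controllability index. Their obstruction is weak excitation relative to noise. Theorem 6.1 has no noise. Hiding a small Lipschitz bump is a standard device, which we combine with a repelling boundary to keep the model exactly controllable.

**The cost of having no resets.** With a simulator, all main sites can be completed by $C\epsilon^{-d}$ calls. The factor $\Lambda^{Md}$ in (1.1) is thus due entirely to the need to steer. Corollary 5.5 gives a condition under which it drops to at most a multiple of $M$, namely uniform margins of order $\epsilon$.

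**Open cases.** The upper bound holds for all $L_P>0$, but we prove optimality of its dependence on $M$ only for $L_P>2$. That optimality refers to Assumption 2.2. A better dependence on $M$ may be possible under the stronger assumption of [8]. Our bounds count samples and not arithmetic operations, and the dependence of the constants on $n$ and $k$ has not been optimized. Common noise, and teams smaller than Theorem 7.1 requires, are not covered.

## Appendix A. Proofs of Lemmas

*Proof of Lemma 3.1.* For actions $\lambda,\lambda'$, put $e=\|\mu_\lambda-\mu_{\lambda'}\|+\|\nu_\lambda-\nu_{\lambda'}\|$. In (2.1), change first the weights and then the marginals. This gives
$$\|\Phi(\lambda)-\Phi(\lambda')\|\le\|\lambda-\lambda'\|+L_Pe,\qquad|r(\lambda)-r(\lambda')|\le R\|\lambda-\lambda'\|+L_{\tilde r}e.\tag{A.1}$$

Let $(X,U)\sim\lambda$. Draw $X'$ given $X$, independently of $U$, from a maximal coupling of $\mu_\lambda$ and $\mu$ [7, Section 4.2]. Thus $X'\sim\mu$ and $\mathbb P(X'\ne X)=\frac12\|\mu-\mu_\lambda\|$. Let $\lambda^\mu$ be the law of $(X',U)$. It has the required marginals, and
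$$\|\lambda^\mu-\lambda\|\le2\,\mathbb P(X'\ne X)=\|\mu-\mu_\lambda\|.$$
Now apply (A.1). The argument for the other marginal is symmetric. ∎

*Proof of Lemma 3.2.* Given a path $(\mu_t,\lambda_t)$ from $\mu$, define a path from $\mu'$ by $\lambda'_t=\lambda_t^{\mu'_t}$. Lemma 3.1 gives
$$\|\mu_t-\mu'_t\|\le\min\{2,\Lambda^t\|\mu-\mu'\|\},\qquad|r(\lambda_t)-r(\lambda'_t)|\le\ell\|\mu_t-\mu'_t\|.$$
Sum with weights $\gamma^t$, take the supremum over paths, and exchange $\mu$ and $\mu'$. This proves the first claim.

For the second, let $t_*=\lceil\log_\Lambda(2/\eta)\rceil$. Then
$$\omega(\eta)=\eta\sum_{t<t_*}(\gamma\Lambda)^t+\frac{2\gamma^{t_*}}{1-\gamma},\qquad\Lambda^{t_*}\asymp1/\eta,$$
and (3.1) follows. ∎

*Proof of Lemma 4.1.* By Lemma 3.1, each probe satisfies
$$\|\widehat\Phi_b-\Phi(b)\|\le\Lambda\eta+\xi\le2\Lambda\eta,\qquad|\widehat r_b-r(b)|\le2\ell\eta.$$
The actions in (4.1) all have the same marginals. Hence $\Phi(a)=\sum_i\alpha_i(a)\Phi(b_i)$, and likewise for $r$. Since $\sum_i|\alpha_i(a)|\le nk$, part (a) follows.

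The first stage of rounding changes $\Phi$ and $r$ by at most $\Lambda\eta$ and $\ell\eta$. The second keeps both marginals, so by (A.1) it changes them by at most $\eta$ and $R\eta$. Together with (a), this proves (b).

In (c), the distance is at most $\xi+\Lambda\eta+2nk\Lambda\eta\le\kappa\eta$. ∎

*Proof of Lemma 5.3.* Fix $\mu_0$ and $y$. Take a path with $\|\mu_m-y\|\le\epsilon$ for some $m\le M$. Define $e_0=0$ and $e_{t+1}=\Lambda e_t+\sigma_t$. The hypothesis gives $e_m\le\epsilon$, so
$$B(\mu_m,e_m)\subset B(y,2\epsilon)\subset W_m.$$
If $t<m$ and $\mu\in B(\mu_t,e_t)$, Lemma 3.1 gives $B(\Phi(\lambda_t^\mu),\sigma_t)\subset B(\mu_{t+1},e_{t+1})$. Backward induction yields $B(\mu_t,e_t)\subset W_t$. In particular $\mu_0\in W_0$. ∎

*Proof of Lemma 6.2.* The reward is bounded by $c_r$ and is $c_r$-Lipschitz for $\varrho$. All four entries of (6.2) lie in $[0,1]$. Changing $p_x$ by an amount $b$ changes $P$ by $2|b|$ in norm. It therefore suffices to show that each entry is $L$-Lipschitz for $\varrho$.

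This is immediate for the last three entries. Outside $O_i$, the first entry is the maximum of
$$(1-\theta)\mathbf 1_{x\ne0}\qquad\text{and}\qquad(1-\theta)\mathbf 1_{x\ne0}+\epsilon\theta-LD.$$
In both expressions the coefficient of $\theta$ lies in $[-1,1]$. Each therefore changes by at most $L|w-w'|+L|s-s'|\le L\varrho$. In the reference model this description holds everywhere. In model $(i,\beta)$, on $\Omega$ we have $\theta=1$ and $D=0$. There the first entry equals $\epsilon-\psi_i$, which is $1$-Lipschitz. The relatively open sets $\Omega$ and $O_i^c$ cover a convex domain, so these local bounds give the global one.

For the second claim, note that $w\le\tau$ gives $p_x=\mathbf 1_{x\ne0}$. Agents at $0$ then stay there, and the others move to $\mathrm{nx}(x,u)$. Choose a coupling of $\mu$ and $\mu'$ that leaves the mass at $0$ in place. Give the representative agent a destination from this coupling, and an independent uniform label in $\{1,\dots,\lceil1/\tau\rceil\}$.

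During the $j$-th block of $n$ steps, the agent plays $1$ if its label is $j$ and it is not at its destination. Otherwise it plays $0$. The resulting joint laws of state and action have $w\le\tau$. They therefore form a path, and this path is at $\mu'$ after $H$ steps. ∎

*Proof of Lemma 6.3.* For $0<y\le1/L$ we have $0<f(y)\le1$ and
$$\frac1{f(y)}-1=\frac{1-Ly}{\Lambda-Ly}\Big(\frac1y-1\Big)\le\frac1\Lambda\Big(\frac1y-1\Big).$$
Iterating gives $1/y_t\le1+1/(\Lambda^ty_0)$, which implies the claim. ∎
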